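# THE SWEEP PATTERN OF GREEDY COORDINATE DESCENT FOR ℓ¹ MINIMIZATION; STABILITY FOR GENERIC MATRICES AND MOST DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the sequence of coordinates chosen by greedy coordinate descent for $\min_u |u|_1+\lambda\|Au-f\|_2^2$ depends on $f$. The method starts at zero and stops after its first step of length at most $\varepsilon$. For almost every $A$ with unit columns there is $\gamma>0$ such that the entire sequence survives all perturbations of $f$ of size $\varepsilon^{1-\gamma}$, which is much larger than the tolerance. This holds for small $\varepsilon$ on any compact set of nondegenerate data, outside a subset of measure $O(\varepsilon^\gamma)$. On an open set of $3\times3$ problems, some perturbation of size $\varepsilon^c$ always changes the sequence. As an application, Bregman iteration with this solver and a small fixed tolerance converges to the exact basis pursuit solution for most signals satisfying Fuchs' condition, if $\lambda$ is large or the signal has as many nonzeros as $A$ has rows.

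*Key words and phrases.* Greedy sweep, basis pursuit, Bregman iteration, piecewise affine map.

## 1. Introduction.

We consider the lasso problem
$$\min_{u\in\mathbb R^n}E(u)=|u|_1+\lambda\|Au-f\|^2 \tag{1}$$
and the basis pursuit problem
$$\min_{u\in\mathbb R^n}|u|_1\quad\text{subject to } Au=f. \tag{2}$$
Here $\|\cdot\|$ is the Euclidean norm and $A$ is an $m\times n$ matrix, $m\ge2$, with unit columns $a_1,\dots,a_n$. Li and Osher [9] solve (1) by always updating the coordinate that would move the most. They solve (2) by placing this method, with a fixed stopping tolerance, inside the Bregman iteration of [15]. Later work bounds the rate of greedy coordinate descent [10] and the number of coordinates it touches [6]. We study the order in which the coordinates are chosen.

**1.1. The sweep pattern.** Put $\mu=\frac1{2\lambda}$ and $\operatorname{shrink}(b,\mu)=\operatorname{sign}(b)\max(|b|-\mu,0)$.

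**Algorithm** (*Greedy coordinate descent* [9]):

> Set $u=0$.
> Repeat:
> &emsp; $\tilde u_i=\operatorname{shrink}(u_i+a_i^\top(f-Au),\mu)$ for all $i$;
> &emsp; let $j$ be the smallest index maximizing $|\tilde u_j-u_j|$, and let $t$ be the maximum;
> &emsp; $u_j\leftarrow\tilde u_j$;
> until $t\le\varepsilon$. Return $U_\varepsilon(f)=u$.

A step of length $t$ lowers $E$ by at least $\lambda t^2$ [9, Lemma 2.4], so the loop ends. The list of chosen indices is the *sweep pattern*.

How far can $f$ move before the sweep pattern changes? The last choices compare numbers of size $\varepsilon$. Moving $f$ by $\varepsilon$ moves the minimizer by a comparable amount, so one might expect those choices to change.

We prove that, for generic $A$ and most $f$, nothing changes within distance $\varepsilon^{1-\gamma}$ (Theorem 3.1). The radius cannot in general be improved to $\varepsilon^{o(1)}$ (Proposition 3.3). Stability explains why the errors of consecutive Bregman subproblems can cancel although the solver is discontinuous (Theorem 4.1).

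**1.2. Generic matrices.** For a sign vector $\sigma\in\{0,\pm1\}^n$ with support $S$, $|S|\le m$, write
$$G_S=A_S^\top A_S,\qquad y_\sigma=A_SG_S^{-1}\sigma_S .$$
We call $A$ *generic* if two conditions hold for every such $\sigma$:

* the numbers $a_i^\top a_j$, for $i<j$ in $S$, are algebraically independent over $\mathbb Q$, which makes them nonzero and $G_S$ invertible;
* $|a_j^\top y_\sigma|\ne1$ for all $j\notin S$.

Almost every matrix with unit columns is generic. Indeed, every symmetric matrix near $I$ with unit diagonal occurs as $G_S$. A nonzero polynomial in its off-diagonal entries is therefore a nonzero analytic function on the product of spheres, and vanishes on a null set. The second condition keeps $a_j$ off two hyperplanes determined by the other columns. In particular, the normalized Gaussian and uniform matrices used in [9] are generic with probability one.

**1.3. Outline.** In §2 we count greedy sweeps for a quadratic energy. In §3 we prove stability for (1) and give the $3\times3$ example. We treat (2) in §4, compare with earlier results in §5, and conclude in §6. The letters $C,c$ denote positive constants that may change from line to line and never depend on $\varepsilon$.

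## 2. Counting greedy sweeps.

**2.1. Words and runs.** In this section $a_1,\dots,a_s$ are unit vectors with algebraically independent inner products. Let $X$ be their span, $X_J=\operatorname{span}\{a_j:j\in J\}$, and $P_jr=r-(a_j^\top r)a_j$. Orthogonal complements are taken in $X$.

A word $j_1\dots j_N$ is *greedy for* $r_0\in X$ if the vectors $r_k=P_{j_k}r_{k-1}$ satisfy
$$|a_{j_k}^\top r_{k-1}|=\max_i|a_i^\top r_{k-1}|>0,\qquad 1\le k\le N. \tag{3}$$
Ties may be broken in any way. The word together with $r_0$ is a *run*, and $r_0,\dots,r_{N-1}$ are its *states*. Since $\max_i|a_i^\top r|\ge c\|r\|$, the norms decrease at a uniform geometric rate.

We will use a classical fact about products of projections (cf. [1]): there is $\rho<1$ such that any product of the $P_j$, $j\in J$, that contains all of them has norm at most $\rho$ on $X_J$.

This follows by induction on $|J|$. It suffices to treat $P_jM$, where $M$ uses exactly the letters $J\setminus\{j\}$. Split a unit vector of $X_J$ orthogonally as $v=v'+v''$ with $v'\in X_{J\setminus\{j\}}$. By induction, $\|Mv\|^2\le1-c\|v'\|^2$. Also $\|P_jMv\|\le\|v'\|+1-c$, because $v''$ lies on a fixed line not orthogonal to $a_j$. The smaller of the two bounds is uniformly below 1.

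**2.2. Ties.** We first show that a periodic word cannot keep a run tied.

**Lemma 2.1.** *Let $i,j,l$ be distinct, let $j_1\dots j_N$ be a word with $j_N=l$, and put $M=P_{j_N}\cdots P_{j_1}$. Fix a sign. If a subspace $V\subset a_l^\perp\cap(a_i\pm a_j)^\perp$ satisfies $MV\subset V$, then $V\perp a_{j_1}$.*

*Proof.* Let $J$ be the set of letters in the word, $J'=J\setminus\{l\}$ and $d=|J'|$. We may assume $d\ge1$. The space $V_0=(I-M)V$ is $M$-invariant and lies in $V\cap X_J$. It suffices to show $V_0=0$, since $Mv=v$ forces $\|P_{j_1}v\|=\|v\|$.

Let $G$ be the Gram matrix. Write a vector of $X_J\cap a_l^\perp$ as $\sum_{q\in J}w_qa_q$ and use $z=w_{J'}$ as coordinates, so that $w_l=-\sum_qG_{lq}z_q$. The map $P_q$ subtracts $(Gw)_q$ from $w_q$. In these coordinates $M$ is a $d\times d$ matrix, and $r\mapsto(a_i\pm a_j)^\top r$ is a row vector $\phi$. Their entries are integer polynomials in the off-diagonal entries of $G$.

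Let $\Delta$ be the determinant with rows $\phi(I-M)^p$, $0\le p<d$. All these rows vanish on $V_0$. By algebraic independence, we only need to show that $\Delta$ is not the zero polynomial.

Take a symmetric matrix $D$ whose $l$th row and column vanish, and substitute
$$G_{pq}=1+\tau\big(D_{pq}-\tfrac12D_{pp}-\tfrac12D_{qq}\big),\qquad\tau\to0 .$$
Then $\sum_qw_q=O(\tau)$, and each step changes $w$ by $O(\tau)$. Extending the initial $z$ by zero, we have throughout the word
$$(Gw)_p-(Gw)_q=\tau\big((Dz)_p-(Dz)_q\big)+O(\tau^2).$$
Before step $k$ we have $(Gw)_{j_{k-1}}=0$, where $j_0=l$. Hence $I-M=\tau LD'+O(\tau^2)$, where $D'$ is the $J'\times J'$ block of $D$ and
$$(Lv)_q=\sum_{k:\,j_k=q}(v_{j_k}-v_{j_{k-1}}),\qquad v_l:=0 .$$
The word is a closed walk through all of $J$, so
$$v^\top Lv=\tfrac12\sum_k(v_{j_k}-v_{j_{k-1}})^2>0\quad\text{for } v\ne0. \tag{4}$$

Likewise $\phi z=\tau\big((Dz)_i\pm(Dz)_j\big)+O(\tau^2)$. If $i,j\in J'$, this says $\phi=\tau b_0^\top D'+O(\tau^2)$ with $b_0=e_i\pm e_j$. If one of $i,j$ lies outside $J$, the entries of its row of $D$ in the columns $J'$ are free. We then choose them, after $D'$, so that the same formula holds with any prescribed $b_0\ne0$. Thus the coefficient of $\tau^{d(d+1)/2}$ in $\Delta$ is
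$$\det D'\cdot\det(b_0,\dots,b_{d-1}),\qquad b_{p+1}=L^\top D'b_p .$$

It remains to find a symmetric $D'$ that makes this nonzero. Suppose independent vectors $b_0,\dots,b_p$ and vectors $v_0,\dots,v_{p-1}$ have been chosen. Choose $v_p$ with $v_p^\top b_q=b_p^\top v_q$ for all $q<p$. If $p\le d-2$, take $v\ne0$ orthogonal to $b_0,\dots,b_p$. By (4), $L^\top v$ is outside their span. After adding $v$ to $v_p$ if necessary, $b_{p+1}=L^\top v_p$ is therefore independent of $b_0,\dots,b_p$.

The matrix defined by $D'b_p=v_p$, $0\le p<d$, is symmetric and makes the second determinant nonzero. Adding a small multiple of $I$ makes both determinants nonzero. □

Call a state $r_k$, $k\ge1$, a *tie* if $\max_i|a_i^\top r_k|$ is attained more than once. Let $T(N)$ be the largest number of ties in a run of length at most $N$.

**Lemma 2.2.** $T(N)=o(N)$.

*Proof.* A tie $r_k$ lies in $a_l^\perp\cap(a_i\pm a_j)^\perp$, where $l=j_k$ and $i,j,l$ are distinct. Fix these indices and the sign. For a subspace $V$ of this intersection, call $k$ a *visit to $V$* if $1\le k<N$, $j_k=l$ and $r_k\in V$. We prove by induction on $\dim V$ that there are $o(N)$ visits, uniformly over runs. There are none if $V=0$.

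Fix $N_0$. At most $N/N_0+1$ visits are not followed by another within $N_0$ steps. For any other visit $k$, let $M$ be the product of projections that leads to the next visit. Then $r_k\in V\cap M^{-1}V$. This subspace is smaller than $V$, since otherwise Lemma 2.1 gives $r_k\perp a_{j_{k+1}}$, contrary to (3).

There are finitely many such $M$, so these visits number $o(N)$ by induction. Since $N_0$ is arbitrary, the claim follows. □

The next lemma adapts Buzzi's multiplicity argument [2, 8].

**Lemma 2.3.** *For every $\kappa>0$ there are $\eta\in(0,1)$ and $C$ with the following property. Suppose a family of runs of length at most $N$ satisfies*
$$\|r_k-r_k'\|\le\eta\|r_k\| \tag{5}$$
*whenever two of its runs are longer than $k$ and share their first $k$ letters. Then the family has at most $C2^{\kappa N}$ distinct words.*

*Proof.* The case $s=1$ is trivial. Let $Y=\bigcup_la_l^\perp\setminus\{0\}$. For $r\perp a_l$ we have
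$$\|P_jr\|\ge|a_j^\top a_l|\,\|r\| . \tag{6}$$
So no projection sends a vector of $Y$ to zero. It follows that the vectors of $Y$ for which a given word is greedy form a relatively closed cone.

At most $(N_0+1)s^{T(N_0)+1}$ words of length at most $N_0$ are greedy for any one vector. By Lemma 2.2 we can fix $N_0$ so that this number is at most $2^{\kappa N_0}$. By closedness, each unit vector of $Y$ has a neighborhood in $Y$ on which no additional such word is greedy. Compactness gives $\eta$ such that, for any $r\in Y$, at most $2^{\kappa N_0}$ such words occur on $\{r'\in Y:\|r'-r\|\le\eta\|r\|\}$.

Now cut each word of the family after positions $1,\,1+N_0,\,1+2N_0,\dots$. By (5), each piece after the first has at most $2^{\kappa N_0}$ possibilities once the earlier pieces are known. □

**2.3. The number of words along a line.** For $p\ge0$ and an affine line $\Lambda\subset X$, consider the runs with letters in $J$ such that $r_0\in\Lambda$, $\|r_0\|\le2^p$, and all states have norm at least 1. Their lengths are at most $C(p+1)$. Let $Z_J(p)$ be the supremum over $\Lambda$ of the number of their words, including the empty word. We write $Z(p)$ when all letters are allowed.

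Cut the segment of starting vectors into parts of length $\eta$. Projections do not increase distances, so Lemma 2.3 applies on each part. This gives
$$Z(p)\le C_\kappa2^{(1+\kappa)p}\qquad\text{for every }\kappa>0. \tag{7}$$
Stability requires an exponent strictly below one.

**Theorem 2.4.** *There is $\theta\in(0,1)$ such that $Z(p)\le C2^{\theta p}$.*

*Proof.* We prove this for $Z_J$ by induction on $|J|$. If $|J|=1$, words have length at most one. Suppose the exponent $\theta_0<1$ works for all proper subsets of $J$, and fix $\theta_1\in(\theta_0,1)$.

Reading a word from the left, end a block as soon as it contains all letters of $J$. Call these blocks *rounds*. One incomplete block may remain at the end.

We first count words with $B$ blocks. Let block $i$ start at a state with norm in $[2^{p_i},2^{p_i+1})$, where $p_i$ is an integer. Put $p_{B+1}=0$ and $q_i=p_i-p_{i+1}\ge0$. Given the earlier blocks, block $i$ starts on a known line, and its states have norm at least $2^{p_{i+1}}$. Without its last letter it uses a proper subset of $J$. By scaling, it has at most $C2^{\theta_0q_i}$ possibilities. Moreover,
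$$\sum_{q_1+\dots+q_B\le p}\ \prod_{i=1}^BC2^{\theta_0q_i}\le2^{\theta_1p}\Big(C\sum_{q\ge0}2^{-(\theta_1-\theta_0)q}\Big)^B .$$
So, for some $C_1\ge2$, the number of words with at most $B$ blocks is at most
$$C_1^{B+1}2^{\theta_1p}. \tag{8}$$

It suffices to prove the theorem for runs whose last state has norm less than 2. The general case follows by rescaling and summing over the dyadic size of the last state. Define the *head* of such a run as the letters applied at states of norm at least $2^{p/2}$. Fix $\alpha>0$ with $\alpha\log_2C_1+(1+\theta_1)/2<1$.

Suppose the head has fewer than $\alpha p$ rounds. We count the heads by (8) and their continuations by (7), both with $p/2$ in place of $p$. This gives at most
$$C_1^{\alpha p+2}\,2^{\theta_1p/2}\cdot C_\kappa2^{(1+\kappa)p/2}$$
words. The exponent is below one for small $\kappa$.

Suppose instead that the head has at least $\alpha p$ rounds. Choose $\delta\in(0,\frac12]$ with $2^\delta\rho^\alpha\le1$. Let $Q$ be the orthogonal projection onto $X_J^\perp$. The vector $Qr_k$ is constant along the run, so $\|Qr_0\|\le2$. Cut the segment
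$$\{r\in\Lambda:\|r\|\le2^p,\ \|Qr\|\le2\}$$
into $\lceil8\eta^{-1}2^{(1-\delta)p}\rceil$ equal parts. Two runs starting in the same part satisfy
$$\|r_0-r_0'\|\le\tfrac\eta22^{\delta p},\qquad\|Q(r_0-r_0')\|\le\tfrac\eta2 .$$

We check (5) when they share $k$ letters. It is immediate if $\|r_k\|\ge2^{p/2}$. Otherwise those letters include the head of the first run, and
$$\|r_k-r_k'\|\le\rho^{\alpha p}\tfrac\eta22^{\delta p}+\tfrac\eta2\le\eta\le\eta\|r_k\| .$$
Since the lengths are $O(p+1)$, Lemma 2.3 with a sufficiently small $\kappa$ allows at most $C2^{\delta p/2}$ words per part. The total is at most $C2^{(1-\delta/2)p}$. □

## 3. Stability for the unconstrained problem.

**3.1. Regular data and records.** Let $A$ be generic, and let $\sigma$ have support $S$ with $|S|\le m$. Let $x(f)$ be the vector supported on $S$ with
$$x(f)_S=G_S^{-1}(A_S^\top f-\mu\sigma_S).$$
Define the open set
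$$\Omega_\sigma=\{f:\ \operatorname{sign}x(f)=\sigma,\ \ |a_j^\top(f-Ax(f))|<\mu\ \text{ for }j\notin S\}.$$
We call $f$ *regular* if it lies in some $\Omega_\sigma$.

We use three standard facts about (1), see [13]. A vector $u$ is a minimizer exactly when $\tilde u=u$. For every minimizer, $f-Au$ is the projection of $f$ onto
$$\mathcal P=\{v:\|A^\top v\|_\infty\le\mu\}.$$
Some minimizer uses linearly independent columns.

It follows that $x(f)$ is the unique minimizer for $f\in\Omega_\sigma$, so the sets $\Omega_\sigma$ are disjoint. Also, almost every $f$ is regular. Indeed, let $\Pi$ be the orthogonal projection onto the range of $A_S$. An irregular $f$ satisfies one of the finitely many equations
$$a_j^\top(I-\Pi)f+\mu a_j^\top y_\sigma=\pm\mu,\qquad j\notin S,$$
and none of these holds identically when $A$ is generic.

The *record* of $f$ lists, for every step of the algorithm, the chosen index $j$, the sign of $\tilde u_j-u_j$, and the vector $\operatorname{sign}\tilde u$. Given the record, all iterates are affine functions of $f$, and all selection and stopping conditions are linear equations or inequalities in $f$. Hence the data with a given record form a convex set, on which $U_\varepsilon$ is affine.

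**3.2. Stability of the greedy sweep.**

**Theorem 3.1.** *Let $A$ be generic. There is $\gamma=\gamma(A)>0$ such that, for every $\lambda>0$, every compact set $K$ of regular data and all sufficiently small $\varepsilon$:*

*(i) on any line, the data in $K$ produce at most $C\varepsilon^{-1+2\gamma}$ records;*

*(ii) for any nonzero subspace $H\subset\mathbb R^m$, and all $f\in K\cap H$ outside a set of measure at most $C\varepsilon^\gamma$ in $H$, every $f'\in H$ with $\|f'-f\|\le\varepsilon^{1-\gamma}$ has the same record, and thus the same sweep pattern, as $f$.*

*The constant $C$ depends only on $A$, $\lambda$ and $K$.*

Splitting $K$ into finitely many compact sets, we may assume $K\subset\Omega_\sigma$.

**Lemma 3.2.** *There are $k_0$ and $\varepsilon_0>0$ such that, for $f\in K$, we have $\operatorname{sign}\tilde u=\sigma$ at every step after the first $k_0$, and at every step of length at most $\varepsilon_0$.*

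*Proof.* The set $\{(f,u):f\in K,\ E(u)\le E(0)\}$ is compact. On it, $t=\|\tilde u-u\|_\infty$ and the gap $E(u)-E(x(f))$ are continuous, and both vanish exactly when $u=x(f)$. Near those points $\operatorname{sign}\tilde u=\sigma$, by regularity.

So there is $g>0$ such that a gap below $g$ implies $\operatorname{sign}\tilde u=\sigma$. There is also $\varepsilon_0$ such that $t\le\varepsilon_0$ implies a gap below $g$. Such a step occurs among the first $\|f\|^2/\varepsilon_0^2+1$, unless the algorithm has stopped, and the gap never increases. □

When $\operatorname{sign}\tilde u=\sigma$, put $r=\Pi A(x(f)-u)$. Then
$$\tilde u_j-u_j=a_j^\top r\quad(j\in S),\qquad \tilde u_j=0\quad(j\notin S). \tag{9}$$
A step of positive length on $j\in S$ is thus a greedy step $r\mapsto P_jr$ in the sense of §2. A step on $j\notin S$ sets $u_j$ to zero permanently and moves $r$ by at most $|u_j|$. Therefore
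$$\nu=\|r\|+\sum_{j\notin S}|u_j|$$
is nonincreasing. It satisfies $t\le\nu\le Ct$ and $\|u-x(f)\|\le C\nu$. In particular,
$$\|U_\varepsilon(f)-x(f)\|\le C\varepsilon\qquad(f\in K,\ \varepsilon\le\varepsilon_0). \tag{10}$$

*Proof of Theorem 3.1.* Choose $\theta<1$ so that Theorem 2.4 holds for every set of at most $m$ columns of $A$. Put $\gamma=(1-\theta)/3$.

(i) The first $k_0$ steps and the last step contribute a bounded factor to the count. The remaining steps have length greater than $\varepsilon$ and obey (9). At most $n$ of them lie outside $S$. Cut after each of these, obtaining $B\le n+1$ nonempty blocks. Each block is a greedy word followed by at most one index outside $S$.

Let $\nu\in[2^{p_i}\varepsilon,2^{p_i+1}\varepsilon)$ at the start of block $i$, with $p_i$ an integer, and put $p_{B+1}=0$. We have $2^{p_1}\le C/\varepsilon$. At every state of the $i$th greedy word,
$$\|r\|\ge t\ge\nu/C\ge2^{p_{i+1}}\varepsilon/C .$$
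Given the earlier indices and sign vectors, the starting state is affine in $f$, so it lies on a known line. By Theorem 2.4 the block has at most $C2^{\theta(p_i-p_{i+1})}$ possibilities. The product over the blocks is at most $C\varepsilon^{-\theta}$, and there are $O(\log^{n+1}(1/\varepsilon))$ choices of the $p_i$.

Since $\|r\|$ decays geometrically along each greedy word, the total number of steps is $N=O(\log(1/\varepsilon))$. Once the indices and sign vectors are fixed, the signed steps are $N$ affine functions on the line. They have at most $2N+1$ combinations of signs. The number of records is therefore at most
$$C\varepsilon^{-\theta}\log^{n+2}(1/\varepsilon)\le C\varepsilon^{-1+2\gamma}.$$

(ii) Let $v_1,\dots,v_d$ be an orthonormal basis of $H$, and put $R=\varepsilon^{1-\gamma}$. If all the points $f\pm\sqrt d\,Rv_i$ have the record of $f$, then by convexity so does the ball of radius $R$ about $f$ in $H$.

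On a line parallel to $v_i$, each record occupies an interval. The condition for $v_i$ can fail only within $\sqrt d\,R$ of an endpoint of that interval. By (i), the points of $K$ on the line where it fails have total length at most $CR\varepsilon^{-1+2\gamma}=C\varepsilon^\gamma$. Fubini's theorem finishes the proof. □

**Remark 1.** Regular data form an open set of full measure. Taking $H=\mathbb R^m$, we see that the exceptional data in any fixed bounded set have measure tending to zero with $\varepsilon$.

**3.3. A sensitive example.** Let $A_0$ be a $3\times3$ matrix whose unit columns have pairwise inner products $\frac12$. Let $\sigma=(1,1,1)$.

**Proposition 3.3.** *There is $c>0$ such that, for all $A$ with unit columns near $A_0$, all $x$ near $(1,1,1)$, all $\lambda>0$ and all small $\varepsilon$, the sweep pattern is not constant on the ball of radius $\varepsilon^c$ about $f=Ax+\mu y_\sigma$.*

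*Proof.* First take $A=A_0$ and $x=(1,1,1)$. We have $\tilde u_j=x_j+\frac12\sum_{i\ne j}(x_i-u_i)$ whenever this number is positive. However ties are broken, the first three values of $x-u$ are $(1,1,1)$, $(-1,1,1)$ and $(-1,0,1)$, up to order. At the first two, $\tilde u_j\ge1$. From the third on, $\|r\|\le1$ and $|\tilde u_j-x_j|\le\|r\|/\sqrt2$.

So $\operatorname{sign}\tilde u=\sigma$ at every step, and this persists for nearby $A$ and $x$. The sweep pattern is then a greedy word for $r_0=f-\mu y_\sigma$. By (6), its length $N$ is at least $c\log(1/\varepsilon)$.

Now consider runs for $A_0$ that start in $Y$. One of the three numbers $a_i^\top r$ is zero. Up to order and a common sign, the other two are $(\xi,\zeta)$ with $\xi\ge|\zeta|$. A step replaces them by $(\xi/2,\ \xi/2-\zeta)$.

Call the pair *balanced* if $\zeta\ge\xi/3$. An unbalanced pair becomes balanced in one step. Two steps take a balanced pair to the pair $\{\xi/4,\ \zeta-\xi/4\}$, which is again balanced. The new value of $\xi+\frac52\zeta$ is at most
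$$\big(\zeta-\tfrac\xi4\big)+\tfrac52\cdot\tfrac\xi4\le\tfrac25\big(\xi+\tfrac52\zeta\big).$$
Hence $k$ steps multiply $\|r\|^2$ by at most $C(0.4)^k$.

Fix $N_0$ with $C(0.4)^{N_0}<(0.45)^{N_0}$. By (6), limits of runs starting at unit vectors of $Y$ are runs. By compactness, for all $A$ near $A_0$, any $N_0$ steps from $Y$ therefore multiply $\|r\|^2$ by at most $(0.45)^{N_0}$. We may also assume $a_i^\top a_j\ge0.48$ for all $i,j$.

Suppose the pattern is constant on a small ball of radius $R$ about $f$. Then $r_1$ ranges over a disc of radius $R$. The map $P_j$ from the plane $a_l^\perp$ to the plane $a_j^\perp$ multiplies areas by $|a_j^\top a_l|$. So $r_N$ ranges over a set of area at least $(0.48)^{N-1}\pi R^2$, which lies in a disc of area $C(0.45)^N$. Thus $R^2\le C(15/16)^N$, and the right side is at most a positive power of $\varepsilon$. □

## 4. Application to the constrained problem.

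**4.1. Bregman iteration with a fixed tolerance.** We solve every subproblem by the algorithm of §1.1, starting from zero and using the same $\varepsilon$.

**Algorithm** (*Bregman iteration* [15, 9]):

> Set $f^1=f$.
> For $k=1,2,\dots$:
> &emsp; $x^k=U_\varepsilon(f^k)$;
> &emsp; $f^{k+1}=f^k+f-Ax^k$.

Let $\sigma$ have support $S$, $1\le|S|\le m$, and assume the condition of Fuchs [7],
$$|a_j^\top y_\sigma|<1\qquad(j\notin S). \tag{11}$$
Then every $x$ with sign $\sigma$ is the unique solution of (2) for $f=Ax$. It is also the minimizer of (1) for the regular datum $Ax+\mu y_\sigma$. We identify vectors supported on $S$ with $\mathbb R^S$.

**Theorem 4.1.** *Let $A$ be generic, assume (11), and let $K\subset\mathbb R^S$ be a compact set of vectors with sign $\sigma$. Suppose that either*

*(a) $x-\mu G_S^{-1}\sigma_S$ has sign $\sigma$ for all $x\in K$, as happens for large $\lambda$; or*

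*(b) $|S|=m$, with $\lambda>0$ arbitrary.*

*Then there are $C$ and $k_1$ such that, for every sufficiently small $\varepsilon$ and all $x\in K$ outside a set of measure at most $C\varepsilon^\gamma$, the iterates for $f=Ax$ satisfy*
$$\|x^k-x\|\le C\varepsilon\,(C\varepsilon^\gamma)^{k-k_1},\qquad k\ge k_1. \tag{12}$$
*In particular $x^k\to x$ with $\varepsilon$ fixed. In case (a) we may take $k_1=2$.*

*Proof.* Let $K'$ be a compact set of vectors with sign $\sigma$ that contains a neighborhood of $K$. In case (a), let it also contain $K-\mu G_S^{-1}\sigma_S$. For $z\in K'$ put
$$\Phi(z)=z-U_\varepsilon(Az+\mu y_\sigma).$$
By (10), $\|\Phi(z)\|\le C\varepsilon$.

By Lemma 3.2 and (9), each entry of the output outside $S$ has modulus at most $\varepsilon$. It is either zero or an entry produced during the first $k_0$ steps. So it is given by one of finitely many affine functions $\psi(z)$. This list does not depend on $\varepsilon$, and the record determines which function applies. Let $\mathcal N$ be the union of the sets $\{z\in K':|\psi(z)|\le\varepsilon\}$ over those $\psi$ that are not identically zero. For small $\varepsilon$ it has measure $O(\varepsilon)$.

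Discard the $x\in\mathcal N$. Also discard the $x$ for which $Ax+\mu y_\sigma$ is exceptional in Theorem 3.1(ii), with $H$ the range of $A_S$. For any remaining $x$, the record is constant for $z$ in a ball $\mathcal B$ of radius $c\varepsilon^{1-\gamma}$ about $x$. On $\mathcal B$ the map $\Phi$ is affine, takes values in $\mathbb R^S$, and is bounded by $C\varepsilon$. Its linear part therefore has norm at most $C\varepsilon^\gamma$.

Suppose that for some $k_1$ we have
$$f^{k_1}=Az^{k_1}+\mu y_\sigma,\qquad z^{k_1}\in\mathbb R^S,\qquad\|z^{k_1}-x\|\le C\varepsilon. \tag{13}$$
By induction, $f^k=Az^k+\mu y_\sigma$ for all $k\ge k_1$, where $z^{k+1}=x+\Phi(z^k)\in\mathcal B$. Moreover $x^k-x=z^k-z^{k+1}$. These differences start at size $O(\varepsilon)$ and contract by the factor $C\varepsilon^\gamma$, which gives (12). It remains to prove (13).

In case (a), $f^1=Az^1+\mu y_\sigma$ with $z^1=x-\mu G_S^{-1}\sigma_S\in K'$. Discard also the $x$ with $z^1\in\mathcal N$. Then (13) holds with $z^2=x+\Phi(z^1)$.

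In case (b), first solve the subproblems exactly. Their residuals satisfy $v^0=0$ and $v^k=\operatorname{Proj}_{\mathcal P}(v^{k-1}+f)$. Since $A_S$ is invertible, every $v\in\mathcal P$ satisfies
$$f^\top(\mu y_\sigma-v)=\sum_{j\in S}|x_j|\,|a_j^\top(\mu y_\sigma-v)|\ge c\|\mu y_\sigma-v\| .$$
Put $d_k=\|v^k-\mu y_\sigma\|$. The projection inequality $(v^{k-1}+f-v^k)^\top(\mu y_\sigma-v^k)\le0$ gives $d_k^2+cd_k\le d_{k-1}d_k$. So $v^{k_2}=\mu y_\sigma$ for some $k_2$ independent of $x\in K$.

As $\varepsilon\to0$, we have $b-AU_\varepsilon(b)\to\operatorname{Proj}_{\mathcal P}b$ uniformly on bounded sets of data $b$. Indeed, the outputs are bounded, and every limit point satisfies $\tilde u=u$ for the limiting datum. Hence the inexact $f^{k_2+1}$ tends to $Ax+\mu y_\sigma$ uniformly on $K$. For small $\varepsilon$ it equals $Az+\mu y_\sigma$ with $z\in K'$. Then
$$f^{k_2+2}=Ax+\mu y_\sigma+A\Phi(z),$$
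which gives (13) with $k_1=k_2+2$. □

**Remark 2.** If $A$ is generic and $n\ge m$, almost every $f\in\mathbb R^m$ falls under case (b). Problem (2) has a solution with at most $m$ nonzeros, and almost every $f$ needs exactly $m$. Duality then gives $|a_j^\top y_\sigma|\le1$, and genericity makes this strict outside $S$.

**4.2. The exceptional set.** The exceptional set in Theorem 4.1 cannot be removed. Take $m=n=2$, $a_1^\top a_2=h\in(0,1)$ and $\sigma=(1,1)$. For the datum $Az+\mu y_\sigma$ with $z_1>z_2>0$, the pattern is $1,2,1,2,\dots$. Step $k\ge2$ has length $h^{k-2}(1-h^2)z_2$, and after $i$ visits to the second coordinate, $u_2=(1-h^{2i})z_2$.

The second entry of the output is thus an increasing function of $z_2$. It jumps by $h\varepsilon$ wherever $h^{2i-1}(1-h^2)z_2=\varepsilon$. Suppose $x_1\ge x_2+1$ and $x_2$ lies inside one of the omitted intervals. The vectors $z^k$ eventually stay within $O(\varepsilon)$ of $x$, so $x^k$ cannot converge to $x$. The jump points form a geometric progression, so a suitable fixed rectangle $K$ contains an exceptional set of measure at least $c\varepsilon$ for every small $\varepsilon$.

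## 5. Comparison to other results.

Fang, Fan, Sun and Friedlander [6] study the set of coordinates selected by greedy coordinate descent. Stability theorems in greedy approximation, such as [12], bound the approximation error under noisy data. Theorem 3.1 instead preserves the whole ordered list of choices, together with the stopping time. Davis, Mallat and Avellaneda [4] showed that renormalized matching pursuit can be chaotic. Proposition 3.3 is a quantitative example of that behavior on an open set of bases.

Bounding the number of itineraries of a piecewise affine map by its expansion and multiplicity is due to Buzzi [2]. Kruglikov and Rypdal [8] show that multiplicity can grow exponentially even for contractions, so nonexpansiveness alone does not give (7). Cowieson [3] controls multiplicity for generic piecewise smooth expanding maps. In our setting the maps and their discontinuities are determined by the same few inner products and cannot be perturbed separately. Lemma 2.1 deals with this constraint, and Theorem 2.4 then lowers the exponent below one.

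General convergence theorems for inexact augmented Lagrangian methods use summable errors [11] or a relative error test [5]. The result closest to Theorem 4.1 is the error forgetting theorem of Yin and Osher [14]. They show that, on the optimal face, the distance to the solution is controlled by the difference of two consecutive subproblem errors. Our identity $x^k-x=\Phi(z^{k-1})-\Phi(z^k)$ is an instance of their observation. Their bound does not by itself make this difference tend to zero. Theorem 3.1 shows that, under our hypotheses, it does so geometrically.

## 6. Conclusion.

For generic matrices and most data, the greedy sweep pattern is stable at a scale polynomially larger than the stopping tolerance. On an open set of examples, that scale still shrinks like a power of the tolerance. Under the hypotheses of Theorem 4.1, this stability makes Bregman iteration exact without ever tightening the inner tolerance.

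The results are asymptotic in $\varepsilon$ for fixed $A$, and the proof gives no explicit value of $\gamma$. Theorem 4.1 does not cover warm starts, or sparse solutions that are unique but violate (11).
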